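# Universal Near-Optimality of the Banded Square Root for Differentially Private Model Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix factorization mechanisms for private multi-epoch training rely either on numerical optimization or on a closed form, such as the banded square root (BSR) of Kalinin and Lampert. It has been open how much accuracy BSR gives up. In this work, we show that the loss is at most an absolute constant if the bandwidth is chosen by an explicit rule. The result covers SGD with any momentum and weight decay, and more generally every Toeplitz workload with a decreasing, log-convex square root. No factorization improves on BSR by more than a factor 10 at any number of epochs, or by more than 3/2 in the limit of many epochs. If the momentum and weight decay parameters are equal and below 1, the limiting ratio is exactly 1. Counterexamples show that the ratio can be unbounded if the bandwidth may not exceed the epoch length, if data items skip most epochs, or if the square root is only decreasing.

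## 1 Introduction

We ask how far the *banded square root factorization (BSR)* for differentially private training can be improved. In the *matrix factorization mechanism* (Li et al., 2015; Denisov et al., 2022), the optimizer is described by a *workload matrix* $A$, and a factorization $A=BC$ determines how the privacy noise is correlated across steps. We consider $n$ steps, in which a data item participates at most $k$ times, at least $b$ steps apart. Multi-epoch training is the case $n=kb$.

Choquette-Choo et al. (2023a) find good factorizations by semi-definite programming, and McKenna (2024) makes this approach more scalable. Kalinin and Lampert (2024) avoid optimization altogether. They start from the square root of $A$, which is known to work well for $k=1$ (Henzinger et al., 2024), and keep its first $p\le b$ diagonals. Their conclusion leaves two theoretical questions open. Is BSR asymptotically optimal? Is it provably comparable to the solution of the semi-definite program?

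Later work concentrated on other factorizations. For $k=n/b$, Kalinin et al. (2025) showed that the optimal error is $\Theta_\beta(k+\sqrt k\log n)$ without weight decay and $\Theta_{\alpha,\beta}(\sqrt k)$ with it. The hidden constants depend on the momentum $\beta$ and the weight decay parameter $\alpha$. They attain these rates by banding the *inverse* square root to width $O(b\log b)$, and they point out that the known bounds do not decide whether BSR is optimal. Kalinin et al. (2026a,b) study low-memory variants and find the exact optimum for plain SGD with $b=1$ and $k=n$. To our knowledge, no multi-epoch approximation ratio that is uniform in $\alpha$ and $\beta$ has been published for a closed-form factorization. Uniformity matters, because both parameters are close to 1 in practice.

Our main contributions are:

1. We prove that **BSR with an explicit bandwidth is within a factor 10 of every factorization** in multi-epoch training, for all log-convex workloads. This answers both questions above.
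2. We prove a **lower bound with an explicit leading constant** for many epochs. It shows that **BSR can be improved by at most a factor 3/2** in this limit, and **not at all if $\alpha=\beta<1$**.
3. We determine **the optimal error up to absolute constants for all $kb\le n$**. It is attained by scaling down the diagonals that BSR deletes.
4. We give **three counterexamples** that mark the limits of these guarantees. In particular, the original restriction $p\le b$ can cost a factor of order $\sqrt{\log n}$.

## 2 Background

**Notation.** Indices start at 0. We identify a sequence $v$ with the power series $\sum_j v_jz^j$, so products are convolutions. Inequalities between sequences hold coefficientwise. We write $\|v\|$ for the Euclidean norm, and $v_{<m}$ for $v$ with all entries of index at least $m$ set to zero. The $n\times n$ lower triangular Toeplitz matrix with first column $(v_0,\dots,v_{n-1})$ is $L(v)$. It satisfies $L(vw)=L(v)L(w)$.

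The *autocorrelation* of $v$ is $R_v(s)=\sum_j v_jv_{j+|s|}$ for $s\in\mathbb Z$. With $*$ denoting convolution on $\mathbb Z$,
$$R_{vw}=R_v*R_w,\qquad \|vw\|^2=\langle R_v,R_w\rangle. \tag{1}$$
The nuclear norm is $\|\cdot\|_*$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

**Error of a factorization.** Let $kb\le n$. A matrix $U\in\mathbb R^{n\times d}$ is *admissible* if its rows have norm at most 1, at most $k$ rows are non-zero, and the indices of those rows are at least $b$ apart. Set
$$\operatorname{sens}(C)=\sup_{U\text{ admissible}}\|CU\|_F,\qquad \mathcal E(B,C)=\frac{\|B\|_F\operatorname{sens}(C)}{\sqrt n},\qquad \mathcal E^*=\inf_{BC=A}\mathcal E(B,C).$$
The infimum is over all real factorizations, without conditions on shape or signs.

We assume that the model dimension satisfies $d\ge k$. Then $d$ plays no role, because $\|CU\|_F$ depends only on $UU^\top$, which has rank at most $k$. Our lower bounds remain valid if the sensitivity is replaced by any upper estimate of it.

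Let $g=\sum_{i<k}z^{ib}$. For non-negative, non-increasing $v$,
$$\operatorname{sens}(L(v))^2=\|(gv)_{<n}\|^2\le k\sum_{m\in\mathbb Z}R_v(mb)\le k\Big[\big(1-\tfrac1b\big)\|v\|^2+\tfrac1b\|v\|_1^2\Big]. \tag{2}$$
The equality is Theorem 2 of Kalinin and Lampert (2024). The first inequality follows by expanding $\|gv\|^2$. The second holds because $R_v$ is non-increasing in $|s|$ and sums to $\|v\|_1^2$. Without the factor $1-\frac1b$, the resulting bound appears in Lemma 1 of Kalinin et al. (2026b).

**Factorizations.** Our workloads have the form $A=L(a)$ with $a=c^2$, for an infinite sequence $c$ with $c_0=1$. SGD with weight decay parameter $0<\alpha\le1$ and momentum $0\le\beta\le\alpha$ has
$$a=\frac1{(1-\alpha z)(1-\beta z)}.$$
*Plain SGD* is the case $\alpha=1$, $\beta=0$.

**Definition 1** (Kalinin and Lampert, 2024). The **$p$-BSR** is the factorization $B=L(a/c_{<p})$, $C=L(c_{<p})$. We denote its error by $\mathcal E_p$. Every $p\ge n$, including $p=\infty$, gives the unbanded square root.

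The **approximately optimal factorization (AOF)** has $C^\top C=X$, where $X\succ0$ minimizes $\operatorname{tr}(AX^{-1}A^\top)$ subject to $X_{ii}=1$ and $X_{ij}=0$ for $|i-j|\ge b$. Its sensitivity is $\sqrt k$, and we denote its error by $\mathcal E_{\rm AOF}$.

Throughout, we use the abbreviations
$$S_p=\sum_{j<p}c_j,\qquad Q_p=\sum_{j<p}c_j^2,\qquad H=Q_{kb},\qquad G=\frac{\|a_{<kb}\|}{\sqrt b},\qquad T=Q_n-Q_{kb}.$$

## 3 Near-Optimality of the Banded Square Root

In this section, we state our guarantees and sketch their proofs. Complete proofs are in Appendix A.

### 3.1 Log-Convex Workloads

**Definition 2.** The workload is **monotone** if $1=c_0\ge c_1\ge\dots\ge0$. It is **log-convex** if, in addition, $c_j>0$ and $c_j^2\le c_{j-1}c_{j+1}$ for all $j\ge1$.

**Lemma 1** (Examples). *Let $a=vw\ne1$, where $v$ and $w$ are moment sequences of probability measures on $[0,1]$. Then the workload is log-convex.*

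This includes every SGD workload above. It also includes weight decay combined with any non-negative mixture of momenta. An example is Nesterov momentum, whose kernel is proportional to $1+\beta/(1-\beta z)$.

The difficulty in analyzing BSR is the division by $c_{<p}$. Kalinin and Lampert control it through the roots of this polynomial, which leaves an unspecified dependence on $p$. We use positivity instead. The case $\lambda=0$ of the next lemma is BSR.

**Lemma 2** (Dividing by a truncated root). *For a log-convex workload and $0\le\lambda\le1$, let $t=(1-\lambda)c_{<p}+\lambda c$ and $u=a/t$. Then*
$$c/t\ge0,\qquad c\le u\le c+a/S_p,\qquad \lambda u\le c.$$

*Proof sketch.* Kaluza's theorem on reciprocal power series gives $c_{<p}=c(1-\psi)$ with $\psi\ge0$. Hence $c/t$ is a geometric series with non-negative terms, and multiplication by it preserves inequalities. See Appendix A.2. ∎

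### 3.2 Approximation Ratio – Any Number of Epochs

The ratio $S_p^2/Q_p$ measures the effective width of the band. It is at most $p$, with equality if the retained coefficients are constant. We match this width, rather than $p$ itself, to the separation $b$.

**Theorem 1** (Universal approximation ratio). *Let $n=kb$ and let the workload be log-convex. Let $p^*$ be the smallest $p$ with $S_p^2\ge bQ_p$, or $\infty$ if there is none. Then*
$$\frac{\sqrt k\,(H+G)}{7/2+5/\sqrt k}\;\le\;\mathcal E^*\;\le\;\mathcal E_{p^*}\;\le\;\sqrt{2k}\,(H+G).$$
*Moreover, $\mathcal E_{p^*}\le10\,\mathcal E^*\le10\,\mathcal E_{\rm AOF}$.*

*Proof sketch.* The upper bound combines (2) with Lemma 2. For the lower bound, we use the square root a second time, to estimate $\|A\|_*$. The boundary term of that estimate is absorbed by a separate lower bound in terms of column norms. See Appendix A.3. ∎

**Corollary 1.** *For SGD with $n=kb$, let $\tau_\gamma=\min\{n,1/(1-\gamma)\}$. Uniformly in all parameters,*
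$$\mathcal E^*\asymp\mathcal E_{p^*}\asymp\sqrt k\;\tau_\beta\Big(1+\log\frac{\tau_\alpha}{\tau_\beta}+\sqrt{\frac{\tau_\alpha}{b}}\Big).$$

**Discussion.** The bandwidth $p^*$ depends on neither $n$ nor $k$. For plain SGD it is of order $b\log(eb)$. Corollary 1 recovers the rates of Kalinin et al. (2025) and supplies their dependence on $\alpha$ and $\beta$. This dependence is needed to distinguish methods under weight decay. Independent noise also achieves $O_{\alpha,\beta}(\sqrt k)$, but its error is of order $\sqrt k\,\tau_\beta\sqrt{\tau_\alpha}$, which can exceed the optimum by a factor of order $\sqrt b$.

### 3.3 Approximation Ratio – Many Epochs

We now fix the workload and $b$, set $n=kb$, and let $k\to\infty$. If $\|a\|<\infty$, as for SGD with $\alpha<1$, define
$$\Lambda^2=\sum_{m\in\mathbb Z}R_c(mb)^2 .$$
By (1), $\Lambda\le\|a\|$.

**Theorem 2** (Lower bound). *Every monotone workload with $\|a\|<\infty$ satisfies $\liminf_{k\to\infty}\mathcal E^*/\sqrt k\ge\Lambda$.*

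*Proof sketch.* We test the factorization on periodic participation patterns, with gradients whose correlation across epochs is derived from $R_c$. See Appendix A.4. ∎

Our main result is that BSR comes close to this bound.

**Theorem 3** (Ratio 3/2). *For every log-convex workload and every $b$, there is a bandwidth $p$, independent of $k$, with*
$$\limsup_{k\to\infty}\ \mathcal E_p/\mathcal E^*\le 3/2 .$$
*If $\|a\|<\infty$, one can take the smallest multiple $p$ of $b$ with $4\|c\|^2S_p^2\ge b\Lambda^2$, or $\infty$ if there is none. Then $\mathcal E_p\le\frac32\sqrt k\,\Lambda$ for every $k$. If $\|a\|=\infty$, one can take any finite $p$ with $S_p\ge5b$.*

*Proof sketch.* Let $\delta$ be the height of $R_c(0)$ above the tangent to $R_c$ at $p$, and let $y=S_p^2/b$. We show
$$\operatorname{sens}(C)^2/k\le y+\delta,\qquad \|B\|_F^2/n\le\|c\|^2+\big(\Lambda^2-\|c\|^2\delta\big)/y.$$
After an application of the AM–GM inequality, $\delta$ cancels. The case $\|a\|=\infty$ needs only Lemma 2 and the column-norm bound. See Appendix A.5. ∎

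Kalinin and Lampert exclude $\alpha=\beta$ as degenerate. In this case their original choice $p=b$ is optimal, including the constant.

**Theorem 4** (Exact optimality). *For SGD with $0<\alpha=\beta<1$ and every $b$,*
$$\lim_{k\to\infty}\frac{\mathcal E^*}{\sqrt k}=\lim_{k\to\infty}\frac{\mathcal E_b}{\sqrt k}=\frac1{1-\alpha^2}\sqrt{\frac{1+\alpha^{2b}}{1-\alpha^{2b}}}.$$

*Proof sketch.* Both $\Lambda$ and the limiting error of BSR can be summed explicitly, and they agree. See Appendix A.6. ∎

**Discussion.** The lower bounds in Theorems 1–4 use only patterns contained in one residue class modulo $b$. The ratios therefore hold even against factorizations designed for a fixed order of batches. BSR itself protects every $b$-separated pattern.

### 3.4 Approximation Ratio – Limited Participation

If $kb<n$, as can happen in federated learning, a third term appears.

**Theorem 5** (All participation limits). *For a log-convex workload and $kb\le n$, let $\Phi=\sqrt k(H+G)+kT$. Then*
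$$\Phi/26\le\mathcal E^*\le6\,\Phi .$$
*The upper bound holds for $C=L(t)$, where $t_j=c_j$ for $j<p$ and $t_j=k^{-1/4}c_j$ for $j\ge p$. Here $p$ is the smallest integer in $\{1,\dots,kb\}$ with $S_p^2\ge bG$, or $kb$ if there is none.*

*Proof sketch.* The term $kT$ comes from data items that use all their participations in one burst at an unknown time. The upper bound uses Lemma 2 with $\lambda=k^{-1/4}$. See Appendix A.7. ∎

## 4 Counterexamples

Theorem 1 allows $p>b$, assumes $n=kb$, and assumes log-convexity. We show that it fails if any one of these is removed.

**Theorem 6** (Narrow bands). *For plain SGD with $k=b=\sqrt n$,*
$$\min_{p\le b}\mathcal E_p\gtrsim\sqrt{\log n}\;\mathcal E_{\rm AOF}.$$

**Theorem 7** (Limited participation). *For plain SGD and large $n$,*
$$\max_{k,b:\ kb\le n}\ \min_p\ \frac{\mathcal E_p}{\mathcal E^*}\asymp\sqrt{\frac{\log n}{\log\log n}}.$$

*Proof sketch.* Lemma 2 determines $\|B\|_F$ up to constants for every $p$. We compare with a feasible point of the AOF program and with Theorem 5, respectively. See Appendix A.8. ∎

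**Theorem 8** (Monotonicity is not enough). *For infinitely many $b$ there is a monotone workload such that, with $n=kb$,*
$$\liminf_{k\to\infty}\ \min_p\ \mathcal E_p/\mathcal E^*\gtrsim b^{1/14}.$$

*Proof sketch.* The square root has a long, low plateau. Keeping it makes the sensitivity large, and cutting it early makes $B$ large. Cutting it in between makes $c_{<p}$ small at a frequency where $c$ is large. See Appendix A.9. ∎

## 5 Conclusion and Discussion

In multi-epoch training with a log-convex workload, optimizing the factorization gains at most a constant factor over BSR. Both questions of Kalinin and Lampert have a positive answer for a suitable bandwidth, and a negative answer for the bandwidths $p\le b$ that they analyze. The wider band does require more memory.

Several questions remain. We do not claim that the constants 3/2 and 10 are sharp. Our bounds concern the mean squared error of matrix mechanisms with a constant learning rate and without amplification by subsampling. We have not tested the bandwidth rules in training.

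## Appendix A: Complete Proofs

Besides (2), we use four known results.

- **Kaluza (1928).** If $c$ is positive and log-convex with $c_0=1$, then $1/c=1-f$ with $f\ge0$.
- **Liu and Pego (2016).** A real sequence is the moment sequence of a finite measure on $[0,1]$ if and only if its generating function extends analytically to $\mathbb C\setminus[1,\infty)$, is non-negative on $(-\infty,1)$, and has non-negative imaginary part in the upper half-plane.
- **Powers and Størmer (1970).** For $P,P'\succeq0$, we have $\|P^{1/2}-P'^{1/2}\|_F^2\le\|P-P'\|_*$.
- **Fejér–Riesz.** Every real, even, finitely supported, positive semi-definite sequence on $\mathbb Z$ equals $R_h$ for a real polynomial $h$.

### A.1 Useful Lemmas

The first lemma is the standard duality argument; see Li and Miklau (2013), Choquette-Choo et al. (2023b), and Theorem 8 of Kalinin and Lampert (2024).

**Lemma 3.** *If $VV^\top=\mathbb E[UU^\top]$ for a random admissible $U$, then $\sqrt n\,\mathcal E^*\ge\|AV\|_*$.*

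*Proof.* We have $\|BCV\|_*\le\|B\|_F\|CV\|_F$ and $\|CV\|_F^2=\mathbb E\|CU\|_F^2\le\operatorname{sens}(C)^2$. ∎

**Lemma 4.** *Every real sequence $v$ satisfies $\|L(v)^2\|_*\ge\sum_{j<n}(n-2j)v_j^2$.*

*Proof.* Let $L=L(v)$, and let $W$ be the strictly upper triangular matrix for which $L+W$ is circulant. Then
$$\|L\|_F^2=\sum_{j<n}(n-j)v_j^2,\qquad \|W\|_F^2=\sum_{j<n}jv_j^2.$$
Both $L+W$ and the skew-circulant matrix $L-W$ are normal. Adding the two normality identities gives $L^\top L+W^\top W=LL^\top+WW^\top$. Hence $P=L^\top L$ and $P'=LL^\top$ satisfy $\|P-P'\|_*\le2\|W\|_F^2$.

The polar decomposition $L=OP^{1/2}=P'^{1/2}O$ gives $L^2=OP^{1/2}P'^{1/2}O$. By Powers–Størmer,
$$\|L^2\|_*\ge\operatorname{tr}(P^{1/2}P'^{1/2})=\|L\|_F^2-\tfrac12\|P^{1/2}-P'^{1/2}\|_F^2\ge\|L\|_F^2-\|W\|_F^2.\qquad∎$$

**Lemma 5.** *For a monotone workload:*

*(a) $\sum_{j<m}2jc_j^2\le S_m^2\le2\sum_{j<m}a_j\le2\sqrt m\,\|a_{<m}\|$.*

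*(b) $\|a_{<m}\|/m^{3/2}$ is non-increasing in $m$.*

*Proof.* (a) First, $S_m^2\ge2\sum_{i<j<m}c_ic_j\ge\sum_{j<m}2jc_j^2$. Next, the injection $(i,j)\mapsto(m-1-j,m-1-i)$ on $\{0,\dots,m-1\}^2$ sends pairs with sum at least $m$ to pairs with sum below $m$, and it does not decrease their product $c_ic_j$. The last inequality is Cauchy–Schwarz.

(b) Splitting $j+2=(i+1)+(j+1-i)$ gives
$$(j+2)a_j\ge\sum_{i\le j}\big[(i+1)c_{i+1}c_{j-i}+(j+1-i)c_ic_{j+1-i}\big]=(j+1)a_{j+1}.$$
So $a_j/(j+1)$ is non-increasing, and hence so is the weighted average $\|a_{<m}\|^2/\sum_{j=1}^mj^2$. The factor $m^{-3}\sum_{j=1}^mj^2$ is non-increasing as well. ∎

### A.2 Proofs of Lemmas 1 and 2

*Lemma 1.* The functions $v(z)$ and $w(z)$ are averages of $1/(1-xz)$ over $x\in[0,1]$. They are positive on $(-\infty,1)$. In the upper half-plane they are non-zero, with argument in $[0,\pi)$. The function $c=\sqrt v\sqrt w$ is analytic on $\mathbb C\setminus[1,\infty)$ and inherits both properties.

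By Liu–Pego, $c_j=\mathbb E\xi^j$ for a random variable $\xi\in[0,1]$. It is not almost surely zero, because $a\neq1$. Such moments are positive and non-increasing, and they are log-convex by Cauchy–Schwarz. ∎

*Lemma 2.* Write $1/c=1-f$ with $f\ge0$, and set $r=c-c_{<p}$ and $\psi=r/c$. Like $r$, the series $\psi$ vanishes below index $p$. Since $\psi=1-c_{<p}+fc_{<p}$, it agrees with $fc_{<p}$ from index $p$ on. Therefore $\psi\ge0$.

From $t=c\,(1-(1-\lambda)\psi)$ we obtain
$$\nu:=c/t=1+\sum_{m\ge1}(1-\lambda)^m\psi^m\ge0,\qquad u=c\nu\ge c.$$
For $j\ge p$, monotonicity gives $(c\,c_{<p})_j\ge S_pc_j$. Hence $S_p(c-t)\le S_pr\le c\,c_{<p}\le ct$. Multiplying by $\nu$ yields $S_p(u-c)\le a$. Multiplying $\lambda c\le t$ by $\nu$ yields $\lambda u\le c$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Upper bound.** Let $p=\min\{p^*,n\}$. By Cauchy–Schwarz, $S_m^2/Q_m$ increases by at most 1 when $m$ increases by 1. Thus $S_p^2\le(b+1)Q_p$, and (2) gives $\operatorname{sens}(C)^2\le2kQ_p$.

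If $p=p^*$, Lemma 2 gives $\|B\|_F/\sqrt n\le\sqrt{Q_n}+\|a_{<n}\|/\sqrt{bQ_p}$. Otherwise $B=L(c)$, and the same bound holds. So, for every $k\le n/b$,
$$\mathcal E_{p^*}\le\sqrt{2k}\,\big(Q_n+\|a_{<n}\|/\sqrt b\big). \tag{3}$$

**Lower bound.** Let row $j$ of $U$ be $(Ae_j)^\top/\|Ae_j\|$ if $b$ divides $j$, and zero otherwise. Lemma 3 with $V=U$ and Lemma 5(b) give
$$\mathcal E^*\ge\frac{\operatorname{tr}(AU)}{\sqrt n}=\frac1{\sqrt n}\sum_{i=1}^k\|a_{<ib}\|\ge\frac25\sqrt k\,G. \tag{4}$$
For plain SGD with $b=1$, the first inequality is the bound of Kalinin et al. (2026a).

Next, let $U$ be the coordinate projection onto a uniformly random residue class modulo $b$, so that $V=I/\sqrt b$. Lemmas 3, 4 and 5(a) give
$$\mathcal E^*\ge\frac{nH-2\sqrt n\,\|a_{<n}\|}{\sqrt{nb}}=\sqrt k\,H-2G .$$
With (4), this implies $\sqrt kH\le(1+5/\sqrt k)\mathcal E^*$. Adding $\sqrt kG\le\frac52\mathcal E^*$ proves the lower bound.

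**The ratio.** For $k\ge2$, we have $\sqrt2\,(7/2+5/\sqrt k)<10$. For $k=1$, we have $p^*\ge b=n$, so $\mathcal E_{p^*}\le H\le6\mathcal E^*$. ∎

**Corollary 1.** Let $\rho=1-1/(2n)$ and $v\in\{c,a\}$. For integers $i\ge1$, we have $\|v_{<in}\|^2\le i^3\|v_{<n}\|^2$, by monotonicity and Lemma 5(b) respectively. Since $1/4\le\rho^{2n}\le1/e$, it follows that $\|v_{<n}\|^2\asymp\sum_j\rho^{2j}v_j^2$.

For $\gamma\in[0,1]$ and $|\omega|\le\pi$, we have $|1-\rho\gamma e^{i\omega}|\asymp1/\tau_\gamma+|\omega|$. Put $F(\omega)=(1/\tau_\alpha+\omega)^{-1}(1/\tau_\beta+\omega)^{-1}$. By Parseval's identity,
$$H\asymp\int_0^\pi F\asymp\tau_\beta\Big(1+\log\frac{\tau_\alpha}{\tau_\beta}\Big),\qquad \|a_{<n}\|^2\asymp\int_0^\pi F^2\asymp\tau_\alpha\tau_\beta^2,$$
where we split the integrals at $1/\tau_\alpha$ and $1/\tau_\beta$. Now apply Theorem 1. ∎

### A.4 Proof of Theorem 2

Fix an integer $M\ge1$ and set $\rho_m=(1-|m|/M)_+R_c(mb)$. This is a pointwise product of positive semi-definite sequences, so $\rho=R_h$ for a real polynomial $h$. Let $w(z)=h(z^b)$. By (1),
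$$\|w^2\|=\|\rho\|,\qquad \|cw\|^2=\sum_m\rho_mR_c(mb)\ge\|\rho\|^2 .$$

Obtain $U$ from $L(w^2)/\|\rho\|$ by keeping the columns in a uniformly random residue class modulo $b$ and setting the others to zero. The non-zero rows of $U$ lie in the same class and have norm at most 1. So $U$ is admissible, and Lemma 3 applies with $V=L(w^2)/(\sqrt b\,\|\rho\|)$.

Since $AL(w^2)=L(cw)^2$, Lemma 4 gives
$$\frac{\mathcal E^*}{\sqrt k}\ge\frac1{\|\rho\|}\sum_{j<n}\Big(1-\frac{2j}n\Big)(cw)_j^2 .$$
By dominated convergence, the right side tends to $\|cw\|^2/\|\rho\|\ge\|\rho\|$. Finally, $\|\rho\|\to\Lambda$ as $M\to\infty$. ∎

### A.5 Proof of Theorem 3

**Case 1) $\|a\|<\infty$.** Let $p$ be any positive multiple of $b$. Put
$$t=c_{<p},\quad \nu=c/t,\quad u=c\nu,\quad y=S_p^2/b,\quad R=R_c,\quad R_0=\|c\|^2.$$
A log-convex sequence is convex, so $R$ is convex and non-increasing on $s\ge0$. Replace its central part by the tangent at $p$:
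$$\bar R(s)=\begin{cases}R(p)+(p-|s|)\big(R(p)-R(p+1)\big),&|s|\le p,\\ R(s),&|s|\ge p.\end{cases}$$
On $s\ge0$, the function $\bar R$ is non-negative, convex and non-increasing. The difference $D=R-\bar R$ is convex on $\{0,\dots,p+1\}$ and vanishes for $s\ge p$. It is therefore non-negative and non-increasing on $s\ge0$. Let $\delta=D(0)$.

For an even, summable function $F$ on $\mathbb Z$, define
$$\mathcal D(F)=\sum_mF(mb)-\frac1b\sum_sF(s)=\frac1b\sum_s\big(\hat F(s)-F(s)\big),$$
where $\hat F$ interpolates $F$ linearly between multiples of $b$. We use three properties:

- If $F$ is convex on each cell $\{mb,\dots,(m+1)b\}$, then $\mathcal D(F)\ge0$.
- If $F$ is concave on each cell, then $\mathcal D(F)\le0$.
- If $F$ is non-negative and non-increasing in $|s|$, then $\mathcal D(F)\le F(0)$.

*Sensitivity.* For $0\le s\le p$,
$$R(s)-R_t(s)=\sum_{i\ge0}c_{i+p-s}\,c_{i+p}. \tag{5}$$
The right side is convex and non-decreasing in $s$, and equals $R(p)$ at $s=p$. Therefore $R_t-D=\bar R-(R-R_t)$ is concave on $\{0,\dots,p\}$, and it vanishes for $s\ge p$. Since $b$ divides $p$, it is concave on every cell.

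This gives $\mathcal D(R_t)\le\mathcal D(D)\le\delta$. As $\sum_sR_t(s)=S_p^2$, inequality (2) yields
$$\operatorname{sens}(L(t))^2\le k(y+\delta). \tag{6}$$

*Norm of $B$.* For $s\ge0$, identity (5) implies $R(s)-R_t(s)\le R(\max\{s,p\})$. For $0\le s'<p$, convexity and monotonicity give
$$\tfrac12\big(\bar R(s+s')+\bar R(|s-s'|)\big)\ge\bar R(\max\{s,s'\})\ge R(\max\{s,p\}).$$
Now $R_t/S_p^2$ is a symmetric probability distribution on $\{|s'|<p\}$. Averaging over it gives the pointwise inequality
$$R\le R_t+\bar R*R_t/S_p^2 .$$

By Lemma 2, $R_\nu\ge0$, so we may take the inner product of both sides with $R_\nu$. All terms are non-negative, which justifies rearranging the sums. Using (1) and $t\nu=c$,
$$\|u\|^2=\langle R_\nu,R\rangle\le\langle R_\nu,R_t\rangle+\frac{\langle R_\nu*R_t,\bar R\rangle}{S_p^2}=R_0+\frac{\langle R,\bar R\rangle}{by}.$$

The pointwise product $R\bar R$ is convex on $s\ge0$, because both factors are non-negative, non-increasing and convex there. Hence $\mathcal D(R\bar R)\ge0$. Together with $\bar R\le R$ and $\bar R(0)=R_0-\delta$, this gives
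$$\frac{\langle R,\bar R\rangle}b\le\sum_mR(mb)\bar R(mb)\le\Lambda^2-R_0\delta .$$
Consequently,
$$\|B\|_F^2/n\le\|u\|^2\le R_0+(\Lambda^2-R_0\delta)/y. \tag{7}$$

*Choice of bandwidth.* Let $x_p=\sqrt{R_0y}$. From (6), (7) and the AM–GM inequality,
$$\frac{\mathcal E_p}{\sqrt k}\le\frac12\sqrt{\frac{R_0}y}\,(y+\delta)+\frac12\sqrt{\frac y{R_0}}\Big(R_0+\frac{\Lambda^2-R_0\delta}y\Big)=x_p+\frac{\Lambda^2}{2x_p}.$$
We have $x_b\le R_0\le\Lambda$ by Cauchy–Schwarz, and $x_{p+b}\le2x_p$ by monotonicity of $c$. The bandwidth in the theorem is the first multiple of $b$ with $x_p\ge\Lambda/2$, so $x_p\in[\Lambda/2,\Lambda]$. The convex function $x+\Lambda^2/(2x)$ equals $\frac32\Lambda$ at both endpoints of this interval.

If no such multiple exists, then $R_0\|c\|_1^2/b\le\Lambda^2/4$. In that case (2) gives
$$\mathcal E_\infty^2/k\le R_0\big(R_0+\|c\|_1^2/b\big)\le\tfrac54\Lambda^2.$$
Either way, $\mathcal E_p\le\frac32\sqrt k\,\Lambda$. Theorem 2 completes this case.

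**Case 2) $\|a\|=\infty$.** Since $\|a\|\le\|c\|_1^2$, we have $S_m\to\infty$. Fix $p$ with $S_p\ge5b$. Then $Q_p\le S_p\le S_p^2/(5b)$, so (2) and Lemma 2 give
$$\mathcal E_p\le\sqrt{\frac{6k}{5b}}\Big(S_p\|c_{<n}\|+\frac{\|A\|_F}{\sqrt n}\Big).$$
From $a_j\ge S_{j+1}c_j$ we get $\|c_{<n}\|=o(\|a_{<n}\|)$.

For $1\le m\le n$, let $f_m=\|a_{<m}\|/\|a_{<n}\|$, and let $\bar f$ be the mean of these numbers. By Lemma 5(b), $(m/n)^{3/2}\le f_m\le1$. Hence $\bar f\ge2/5$ and $f_m^2\le(m/n)^3+2\big(f_m-(m/n)^{3/2}\big)$. Averaging over $m$,
$$\frac{\|A\|_F^2}{n\|a_{<n}\|^2}=\frac1n\sum_mf_m^2\le2\bar f-\frac{11}{20}+o(1)\le\frac{20}{11}\bar f^{\,2}+o(1).$$
Since $f_m$ is non-decreasing, (4) gives $\mathcal E^*\ge\sqrt{k/b}\;\bar f\,\|a_{<n}\|$. So $\limsup\mathcal E_p/\mathcal E^*\le\sqrt{24/11}<3/2$. ∎

### A.6 Proof of Theorem 4

Here $c_j=\alpha^j$ and $R_c(s)=\alpha^{|s|}/(1-\alpha^2)$. With $q=\alpha^{2b}$,
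$$\Lambda^2=\frac{1+q}{(1-\alpha^2)^2(1-q)},\qquad Q_b=\frac{1-q}{1-\alpha^2}.$$
Since $c_{<b}=(1-\alpha^bz^b)c$, the sequence $u=a/c_{<b}$ has entries $u_j=(\lfloor j/b\rfloor+1)\alpha^j$. By (2), the squared sensitivity is $kQ_b$. Therefore
$$\frac{\mathcal E_b^2}k\le Q_b\|u\|^2=Q_b^2\sum_{m\ge0}(m+1)^2q^m=Q_b^2\,\frac{1+q}{(1-q)^3}=\Lambda^2 .$$
Theorem 2 gives the matching lower bound. ∎

### A.7 Proof of Theorem 5

Let $N=kb$.

**Lower bound, first two terms.** Choose $\lfloor n/N\rfloor\ge n/(2N)$ disjoint intervals of length $N$. For each interval, the corresponding rows of $B$ and columns of $C$ factorize the $N\times N$ workload, with sensitivity at most $\operatorname{sens}(C)$. Apply Theorem 1 to each and sum the squared norms of the row blocks. This gives
$$\sqrt k(H+G)\le\tfrac{17}2\sqrt2\,\mathcal E^*\le13\,\mathcal E^*.$$

**Lower bound, third term.** The vector $g$ is admissible. By Lemmas 3 and 5(a), and because $S_{n-ib}\ge(1-i/k)S_n$,
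$$n\mathcal E^*\ge\sqrt n\,\|Ag\|\ge\sum_{i<k}\sum_{j<n-ib}a_j\ge\frac12\sum_{i<k}S_{n-ib}^2\ge\frac{kS_n^2}6. \tag{8}$$
If $N>n/2$, then $nT\le\sum_{j<n}2jc_j^2\le S_n^2$, so $kT\le6\mathcal E^*$.

If $N\le n/2$, let $U$ be a uniformly random column of $L(g)$, so that $V=L(g)/\sqrt n$. The operator norm of $L(g)$ is at most $k$. Lemmas 3 and 4 therefore give
$$n\mathcal E^*\ge\|AL(g)\|_*\ge\frac1k\|L(cg)^2\|_*\ge\frac1k\sum_{j<n}(n-2j)(cg)_j^2 .$$
For $j\ge N$, we have $kc_j\le(cg)_j\le kc_{j-N}$. We split the sum and apply Lemma 5(a) to both parts.

- The terms with $j\le n/2$ contribute at least $k^2\sum_{N\le j<n}(n-2j)c_j^2\ge k^2(nT-S_n^2)$.
- The terms with $j>n/2$ contribute at least $-k^2S_n^2$, because $2j-n\le2(j-N)$.

So $\mathcal E^*\ge kT-2kS_n^2/n$, and (8) yields $kT\le13\mathcal E^*$. Altogether, $\Phi\le26\mathcal E^*$.

**Upper bound.** Let $\lambda=k^{-1/4}$ and $F=H+G+\sqrt kT=\Phi/\sqrt k$. By the choice of $p$, either $p=1$ or $S_p^2\le4bG$. Lemma 5(a) gives $S_N^2\le2b\sqrt kG$. By (2), and the triangle inequality for the last line,
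$$\begin{aligned}\operatorname{sens}(L(c_{<p}))&\le\sqrt k\,(\sqrt H+2\sqrt G),\\ \operatorname{sens}(L(c_{<N}))&\le\sqrt k\,(\sqrt H+k^{1/4}\sqrt{2G}),\\ \operatorname{sens}(L(c-c_{<N}))&\le k\sqrt T.\end{aligned} \tag{9}$$
The sensitivity is a norm, and $t=(1-\lambda)c_{<p}+\lambda c_{<N}+\lambda(c-c_{<N})$. Hence, by Cauchy–Schwarz,
$$\frac{\operatorname{sens}(L(t))}{\sqrt k}\le\sqrt H+(2+\sqrt2)\sqrt G+(\sqrt kT)^{1/2}\le\sqrt{14F}.$$

Let $u=a/t$. We have $\|u_{<N}\|\le\sqrt H+\sqrt G$. This follows from Lemma 2 if $S_p^2\ge bG$, and from $u_{<N}=c_{<N}$ if $p=N$. Lemma 2 also gives $\sum_{N\le j<n}u_j^2\le\sqrt kT$. Thus $\|B\|_F^2/n\le2F$, and the error is at most $\sqrt{28k}\,F\le6\Phi$. ∎

### A.8 Proofs of Theorems 6 and 7

For plain SGD, $a_j=1$ and $c_j=4^{-j}\binom{2j}j\asymp(j+1)^{-1/2}$. So $S_p^2\asymp p$ and $Q_p\asymp\log(ep)$. The $p$-BSR satisfies $B\ge L(c)$ entrywise, by Lemma 2. It also satisfies $\|A\|_F\le S_p\|B\|_F$, because $C$ has operator norm at most $S_p$. Hence, for $p\le n$,
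$$\|B\|_F^2/n\gtrsim\log n+n/p. \tag{10}$$

**Theorem 6.** For $p\le b$, the squared sensitivity is $kQ_p$. By (10),
$$\mathcal E_p^2\gtrsim kn\log(ep)/p\ge k^2\log(eb).$$

Let $K$ be the $b\times b$ version of $L(c)$. Add a non-negative diagonal matrix to $\frac12(K^\top K/Q_b+\mathbf 1\mathbf 1^\top)$ to obtain a matrix $Y$ with unit diagonal. The block diagonal matrix with $k$ copies of $Y$ is feasible for AOF.

Each row of $A$ consists of all-one blocks, one block $v^\top$ that is a row of $K^2$, and zero blocks. From $Y\succeq\frac12\mathbf 1\mathbf 1^\top$ we get $\mathbf 1^\top Y^{-1}\mathbf 1\le2$. From $Y\succeq K^\top K/(2Q_b)$ we get $v^\top Y^{-1}v\le2Q_b^2$. So $\mathcal E_{\rm AOF}^2\le2k(k+Q_b^2)$, which is $O(k^2)$ for $k=b$. ∎

**Theorem 7.** Let $\kappa=n/(kb)$. Theorem 5 gives
$$\mathcal E^*\asymp\sqrt k\log n+k\log(e\kappa).$$

*Upper bound.* If $\kappa\le\sqrt{\log n}$, then (3) gives $\mathcal E_{p^*}/\mathcal E^*\lesssim\sqrt\kappa\le(\log n)^{1/4}$. Otherwise, use the unbanded root. By (9),
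$$\mathcal E_n^2\lesssim\big(k\log n+k^2\log(e\kappa)\big)\log n.$$
Hence $(\mathcal E_n/\mathcal E^*)^2\lesssim\log n/\log(e\kappa)\lesssim\log n/\log\log n$.

*Lower bound.* Take $b=1$ and $k=\lfloor n/\log^2n\rfloor$, so that $\mathcal E^*\asymp k\log\log n$.

If $p\le2k$, then $gc_{<p}$ is supported on the first $3k\le n$ indices and has sum $kS_p$. The squared sensitivity is therefore at least $kS_p^2/3$. By (10), $\mathcal E_p^2\gtrsim kn\ge k^2\log^2n$.

If $2k<p\le n$, then $(gc_{<p})_j\ge kc_j$ for $k\le j<p$. By (2) and (10),
$$\mathcal E_p^2\gtrsim k^2\log\frac pk\,\Big(\log n+\frac kp\log^2n\Big)\gtrsim k^2\log n\,\log\log n.$$
The last step uses the first summand if $p/k\ge\sqrt{\log n}$, and the second otherwise. Dividing by $(\mathcal E^*)^2$ finishes the proof. ∎

### A.9 Proof of Theorem 8

For a large integer $q$, let $b=q^7$, $M=q^9$ and $\varepsilon=q^{-5}$. Define
$$c=1-\varepsilon+v,\qquad v=\varepsilon\,\frac{1-\varphi}{1-z},\qquad\varphi=\frac1M\sum_{i=M}^{2M-1}z^i .$$
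The sequence $v$ equals $\varepsilon$ for $j<M$ and then falls linearly to zero, so the workload is monotone. We have
$$\|v\|^2\le2/q,\qquad\|v^2\|^2\le\|v\|_1^2\|v\|^2\le8q^7,\qquad\|a\|^2\ge\varepsilon^4M^3/3=q^7/3 .$$

**A good factorization.** Take $C=L(t)$ with $t=1+b^{-1/2}/(1-\gamma z)$ and $\gamma=1-1/b$. Since $\|t\|\le2$ and $\|t\|_1\le2\sqrt b$, inequality (2) gives $\operatorname{sens}(C)^2\le8k$.

The second summand of $t$ has positive real part on the closed unit disc. So $t$ has no zeros there, and on the unit circle
$$|t|^{-2}\le\min\{1,\ b|1-\gamma z|^2\}\le\min\{1,\ 1/b+b|1-z|^2\}.$$
On the circle we also have $|c|^4\le8+8|v|^4$ and $|(1-z)v|\le2\varepsilon$. By Parseval's identity,
$$\|a/t\|^2\le8+8\|v^2\|^2/b+32b\varepsilon^2\|v\|^2\lesssim1.$$
Hence $\mathcal E^*\lesssim\sqrt k$.

**Every BSR has large error.** There are only finitely many distinct truncations $t=c_{<p}$, so we may treat each separately as $k\to\infty$. We have $(1-z)t=1-f$, where $f\ge0$ has sum 1 and $f_1>0$. On the closed unit disc, $f(z)=1$ forces $z=1$, and $t(1)>0$. Thus $t$ has no zeros in the disc, and $u=a/t$ is square summable. By (2),
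$$\lim_{k\to\infty}\frac{\mathcal E_p^2}k=\Sigma\,\|u\|^2,\qquad \Sigma=\sum_{i<b}\Big(\sum_{j\equiv i\bmod b}t_j\Big)^2\ge\max\{1,\ S_p^2/b\}.$$
We show that $\Sigma\|u\|^2\gtrsim q$ for every $p$.

*Case 1) $p\ge M$.* Here $S_p\ge q^4$, so $\Sigma\ge q$. Also $\|u\|\ge u_0=1$.

*Case 2) $p\le q^8$.* Here $S_p\le2q^3$, so $\|u\|^2\ge\|a\|^2/S_p^2\ge q/12$.

*Case 3) $q^8<p<M$.* Here $t=1-\varepsilon+\varepsilon(1-z^p)/(1-z)$ and $\varepsilon p>q^3$. Consider the arc $z=e^{i\omega}$ with $|\omega-2\pi/p|\le1/(\varepsilon p^2)$. On it,
$$\frac4p\le|1-z|\le\frac7p,\qquad|1-z^p|\le\frac1{\varepsilon p},\qquad|\varphi|\le\frac2{M|1-z|}\le\frac12 .$$
Therefore $|t|\le2$ and $|c|\ge\varepsilon p/14-1\ge\varepsilon p/28$ on the arc. Integrating $|u|^2=|c|^4/|t|^2$ over it gives $\|u\|^2\gtrsim\varepsilon^3p^2\ge q$.

In all cases, $\liminf_{k\to\infty}\mathcal E_p/\mathcal E^*\gtrsim\sqrt q=b^{1/14}$. ∎
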